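# Nonstochastic Multiarmed Bandits with Unrestricted Delays and Restricted Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of nonstochastic $K$-armed bandits, up to logarithmic factors, for every sequence of delays and every memory budget above a polylogarithmic threshold. Call a set of rounds *blind* if all of them are played before any of their losses is observed. For a learner with $S$ bits of memory, the minimax regret over $T\ge K$ rounds is

$$\widetilde\Theta\Big(\sqrt{KT}+\max\ \sigma\min\{N,\sqrt{\kappa N}\}\Big),\qquad \kappa=\max\{1,K/S\},$$

where the maximum is over all families of $N$ disjoint blind sets of size $\sigma$. The upper bound is attained by one algorithm that has no advance information about the delays. The lower bound holds even for learners that know all of them. For a fixed delay $d$ the rate is $\min\{T,\sqrt{(K+d+Kd/S)T}\}$. Thus, over long horizons, the familiar additive cost of delay is achievable exactly when the learner has about $\min\{K,d\}$ bits or more. With polylogarithmic memory, delay multiplies the regret.

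## 1 Introduction

A bandit algorithm chooses one action at a time and learns only the outcome of that action. In recommendation, advertising and clinical trials the outcome often comes late, after many further decisions have been made. The theory of delayed feedback asks how much this waiting costs.

We consider the nonstochastic setting, in which an oblivious adversary fixes both the losses and the delays. Cesa-Bianchi et al. (2016) proved that a fixed delay $d$ allows regret $O(\sqrt{(K+d)T\ln K})$. The notable feature of this bound is that $d$ is added to $K$, whereas running $d+1$ separate learners would multiply the two. Thune et al. (2019) extended the additive bound to unrestricted delays by skipping rounds whose feedback is too late. Zimmert and Seldin (2020) removed the need for advance knowledge of the delays and obtained

$$O\Big(\sqrt{KT}+\min_{U}\big(|U|+\sqrt{D_{\bar U}\ln K}\big)\Big),\tag{1}$$

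where $U$ is a set of skipped rounds and $D_{\bar U}$ is the total delay of the others. Masoudian et al. (2022) showed that (1) is tight for non-increasing delays.

All these algorithms keep a statistic for each arm and a record for each outstanding observation. We ask whether the additive cost of delay depends on this storage, and what the cost is when storage is limited. We answer for each individual delay sequence, which also addresses the request of Thune et al. for refined lower bounds.

The paper proceeds as follows. We first give an algorithm, Relay, for *regular* delays, under which the feedback missing from any interval is comparable to the sampling noise on that interval. Relay stores only a few arms. It consists of stages, each of which halves a bound on the *sum* of the regrets to all $K$ arms. We then give a wrapper, Spacer, which makes any delay sequence regular by inserting imaginary rounds and skipping some real ones. Spacer does much of either only when there are many large blind sets. Finally, we show that those same blind sets force regret on every learner. Table 1 compares the result with earlier bounds.

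**Table 1.** Regret under delay and memory constraints. The quantity $\Lambda$ is defined in (2).

| Setting | Memory | Regret | Reference |
|---|---|---|---|
| Fixed delay | unlimited | $O(\sqrt{(K+d)T\ln K})$ | Cesa-Bianchi et al. (2016) |
| Known total delay $D$ | unlimited | $O(\sqrt{(KT+D)\ln K})$ | Thune et al. (2019) |
| Unknown delays | unlimited | bound (1) | Zimmert and Seldin (2020) |
| Full information, no delay | $S\le K$ bits | $\widetilde O(\sqrt{KT/S})$ | Peng and Rubinstein (2023) |
| Fixed delay | $S$ bits | $\widetilde\Theta(\min\{T,\sqrt{(K+d+Kd/S)T}\})$ | This paper |
| Any delay sequence, known or unknown | $S$ bits | $\widetilde\Theta(\sqrt{KT}+\Lambda(\kappa))$ | This paper |

### 1.1 Additional related work

The closest work on delays is by Ryabchenko et al. (2025). They allow at most $C$ outstanding rounds to be tracked and obtain a term $\sqrt{KD/C}$. Their learner still stores $K$ weights, and their lower bound concerns the number of tracked rounds rather than the number of bits. Gatmiry and Schneider (2024) characterize two-action full-information regret for known transitive feedback patterns. Our blind sets are their independent sets, and the use of such blocks in lower bounds goes back to Weinberger and Ordentlich (2002). Huang et al. (2026) study memory and batch constraints together in stochastic bandits.

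Without delays, memory bounds for experts were developed by Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023). For bandits with polylogarithmic memory, Braverman et al. (2026) and Brukhim et al. (2026) obtained rates of order $T^{2/3}$, and Xing et al. (2026, Appendix D) revisit that problem. We claim no priority for the undelayed case. Our contribution is the joint dependence on memory and delays.

Several ingredients are borrowed. Sampling arms into a pool and evicting them against an independent benchmark comes from the work on experts just cited. Braverman et al. also separate the rounds used for estimation from those used for exploitation. Our eviction test is a relative of the play-the-winner rule of Robbins (1952). Our mixing weights adapt those of Daniely et al. (2015), and their analysis uses a dyadic form of Young's (1936) integration argument. We also use the calculation behind the Gaussian mechanism (Dwork and Roth, 2014), the derandomization of Newman (1991), and the hide-and-seek argument of Shamir (2014).

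## 2 Setting and notation

Let $2\le K\le T$ and $[K]=\{1,\dots,K\}$. Before the game, an adversary fixes losses $\ell_t\in[0,1]^K$ and delays $d_t\in\{0,\dots,T\}$.

> **Protocol for bandits with delayed feedback and $S$ bits of memory**
>
> For $t=1,\dots,T$:
> 1. The learner picks $A_t\in[K]$ and suffers $\ell_t(A_t)$.
> 2. The pairs $(s,\ell_s(A_s))$ with $s+d_s=t$ are *reported*.
> 3. The learner keeps a string of $S$ bits and forgets everything else.

The feedback is that of Thune et al. (2019). The learner knows $K$, $T$, $S$ and the round number. It may randomize, and its computation within a round is unrestricted. Its expected regret is

$$\bar{\mathcal R}_T=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_a\sum_{t=1}^T\ell_t(a).$$

A set $B$ of rounds is *blind* if $s+d_s\ge t$ for all $s,t\in B$. For $c\ge1$ define

$$\Lambda(c)=\max\Big\{\sigma\min\{N,\sqrt{cN}\}:\ \text{there are $N$ disjoint blind sets of size }\sigma\Big\}.\tag{2}$$

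The function $\Lambda$ is nondecreasing and at most $T$, and $\Lambda(c'c)\le\sqrt{c'}\Lambda(c)$ for $c'\ge1$. We write $\kappa=\max\{1,K/S\}$. Tildes hide fixed powers of $\ln T$.

For the upper bounds we assume that losses are binary. This loses no generality. The learner can replace each reported loss by a Bernoulli variable with that mean, which is equivalent to rounding all losses independently before the game.

## 3 Delay available at observation time: Algorithms and results

### 3.1 Relay

Round $t$ *crosses* an interval $V$ of rounds if $\ell_t\ne0$ and exactly one of $t$ and $t+d_t$ lies in $V$. An instance is *$m$-regular* if every interval $V$ is crossed by at most $\sqrt{m|V|}$ rounds.

Relay takes a horizon $n$, a number of slots $m$, and a logarithmic parameter $L$. Put

$$J=\lceil\log_2n\rceil,\qquad w_j=2^{J-j}\cdot 8m,\qquad \varepsilon=\sqrt{(K+m)/n},\qquad H=L^{16}/\varepsilon .$$

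Each stage $j\in[J]$ has $m$ slots, initially empty, and a slot holds at most one arm. The stage tests these arms against the recommendation $Y^{j-1}_t$ of the previous stage and makes its own recommendation $Y^j_t$.

Stage $j$ divides time into *frames* of $w_j$ rounds. *Boundary $u$* is the end of frame $u$, and $(x,y]$ denotes frames $x+1,\dots,y$. An interval of frames is *dyadic* if it has the form $I=(i2^p,(i+1)2^p]$ with $2^p\le n$. We set $\eta_I=L^{-6}|I|^{-1/2}$.

Some rounds receive a *role* $(j,k)$. Within stage $j$, let $Z_k(x,y)$ be the total loss suffered in rounds of $(x,y]$ with role $(j,k)$. Let $\hat Z_k(x,y)$ be the part of it reported by boundary $y$.

> **Algorithm 1: Relay**
>
> *In each round $t$:*
> 1. Set $Y_t^0=1$. For $j=1,\dots,J$:
>    - Set $P_t^{j,0}=Y_t^{j-1}$. For $k\in[m]$, let $P_t^{j,k}$ be the arm in slot $k$, or $Y_t^{j-1}$ if the slot is empty.
>    - Draw $k\in\{0,\dots,m\}$ from $p^j$ and set $Y_t^j=P_t^{j,m+1}=P_t^{j,k}$.
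> 2. Independently draw a role $R_t$. Each $(j,k)$ with $j\in[J]$ and $0\le k\le m+1$ has probability $1/w_j$. Play $P_t^{j,k}$ if $R_t=(j,k)$, and play $Y_t^J$ if no role is drawn.
>
> *At each boundary $u=0,1,\dots$ of each stage $j$:*
>
> 3. **Evict.** For $u\ge1$, draw independent $\zeta^k_u\sim\mathcal N(-(3j-2)\varepsilon,\,L^4)$, $k\in[m]$. Empty a slot $k$ whose arm was placed at boundary $b$ if
> $$\hat Z_0(b,u)-\hat Z_k(b,u)+\sum_{v=b+1}^u\zeta_v^k\le L\sqrt{u-b}.$$
> 4. **Refill.** Each empty slot independently receives a uniformly random arm with probability $1/(300H)$.
> 5. **Mix.** Set
> $$p^j(k)\propto\sum_{\text{dyadic }I=(x,y]\ni u+1}\eta_I\exp\Big(\eta_I\big(\hat Z_{m+1}(x,u)-\hat Z_k(x,u)\big)-\frac{u-x}{8|I|}\Big).$$

We call the left side of the eviction test the *score*. When computing it, each $\zeta_v^k$ is clipped to $[-L^4,L^4]$ and rounded down to a multiple of $1/n$. If $\varepsilon>1/L$, the bound below is trivial and we let Relay always play arm 1.

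**Theorem 1.** *Let $L$ exceed a suitable absolute constant, let $m\ge L^6$ be a power of two, and let $2\le K,m,n\le e^{L/100}$. On every $m$-regular instance with $n$ rounds, the expected regret of Relay is at most $L^{23}\sqrt{(K+m)n}$.*

The proof is in Section 5.

### 3.2 Spacing scheme

Spacer runs Relay on a longer, simulated game. It inserts *blank* rounds, which have zero loss and involve no real action. As in Thune et al. (2019), it also skips rounds and doubles a threshold. As in Zimmert and Seldin (2020), its decisions depend on counts of outstanding observations.

A real round is *open* from the time it is played until it is reported or skipped. An *event* is the play of a round or the report of an open round. Simultaneous reports are ordered by timestamp, and reports of skipped rounds are ignored.

Number the events of the current epoch $1,2,\dots$. A *window* is a dyadic interval of event numbers. For a window $W$, let $O_W$ be the set of rounds played in $W$ and still open just after its last event. Let $I_W$ be the set of rounds played before $W$ whose reports are events of $W$. Put $x_W=|O_W|+|I_W|$ and $\bar\kappa=1+K/m$.

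> **Algorithm 2: Spacer**
>
> For epochs with thresholds $\beta=1,2,4,\dots$, set $E=0$ and start Relay with horizon $n=4T+\lceil2L^2\bar\kappa\beta^2/m\rceil$. At each event:
> 1. For each window $W$ of size at least two that ends with this event, run $\lceil Lx_W^2/m\rceil$ blank rounds and add $x_W^2$ to $E$.
> 2. Run one more round of Relay. If the event is a play, use Relay's action. If it is a report, make the round blank and deliver the report at its end.
> 3. If $\beta$ rounds are open, skip all of them and add $\beta^2$ to $E$.
> 4. If $E\ge\bar\kappa\beta^2$, skip all open rounds and end the epoch.

Rounds still open when the game ends also count as skipped. In the simulated instance, a skipped round has loss vector zero and needs no report. All of Spacer's decisions depend only on the delays, so the simulated instance is oblivious.

Let $L=\lceil C\ln T\rceil$ for a large absolute constant $C$. Given $S\ge2L^{10}$, let $m$ be the largest power of two not exceeding $\min\{S/L^4,\,K+2L^6\}$. Then $m\ge L^6$ and $\bar\kappa\le3L^4\kappa$.

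**Lemma 2.** *The epoch with threshold $\beta$ produces an $m$-regular instance with at most $n$ rounds, and it skips at most $3L\bar\kappa\beta$ real rounds. If it ends by step 4, then $\bar\kappa\beta\le L^2\Lambda(\bar\kappa)$.*

The proof is in Appendix B.

**Theorem 3.** *For $S\ge2L^{10}$ there is a learner with $S$ bits of memory, depending only on $K$, $T$ and $S$, that for all losses and delays satisfies*

$$\bar{\mathcal R}_T=\widetilde O\big(\sqrt{KT}+\Lambda(\kappa)\big).$$

*Proof.* By Lemma 2, every threshold used satisfies $\bar\kappa\beta\le\max\{\bar\kappa,2L^2\Lambda(\bar\kappa)\}$. Hence there are at most $L$ epochs, and $K,m,n\le e^{L/100}$ when $C$ is large. Extend each simulated instance to $n$ rounds with blank rounds. Since $K+m=\bar\kappa m$,

$$(K+m)n\le5(K+m)T+2L^2\bar\kappa^2\beta^2 .$$

Apply Theorem 1 and charge one unit for each skipped round. The regret of an epoch is then $\widetilde O(\sqrt{KT}+\bar\kappa\beta)$. Summing over epochs, with $\bar\kappa\le K\le\sqrt{KT}$ and $\bar\kappa\le3L^4\kappa$, gives the stated bound.

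We now count bits. For each window size, Spacer stores the starting point of the current window and two counters. It recognizes skipped rounds from the time of the latest skip. Relay stores the slot contents and $O(L)$ running sums per role. With each sum it stores the number of real rounds played before the sum began, so a timestamp shows whether a report belongs to it. This takes $O(mL^3)$ bits.

It remains to recover the role of a round when its report arrives. All roles can be generated from one random string with $L$ bits per real round. Given this string, the learner's expected total loss lies in $[0,T]$. There are at most $2^{KT}(T+1)^T$ binary instances. Draw $T^5$ strings independently. By Hoeffding's inequality, on a given instance the average loss over these strings exceeds its mean by more than 1 with probability at most $e^{-2T^3}$. A union bound gives one list that is accurate to within 1 on all instances. We fix this list as part of the learner's definition. The learner stores a uniformly random index into it and looks up roles by timestamp. The total memory is at most $mL^4\le S$. ∎

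## 4 Delays known in advance: Lower bound and results

### 4.1 Results

Knowing the delays cannot improve on Theorem 3 by more than logarithmic factors.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every delay sequence, every $S\ge1$, and every learner with $S$ bits of memory, even one designed for that sequence, there are losses on which*

$$\bar{\mathcal R}_T\ge c\Big(\sqrt{KT}+\frac{\Lambda(\kappa)}{\ln T}\Big).$$

The proof is in Appendix B.

**Corollary 5.** *For $S\ge2L^{10}$, the minimax regret on each delay sequence is $\widetilde\Theta(\sqrt{KT}+\Lambda(\kappa))$. For a fixed delay $d<T$ it is*

$$\widetilde\Theta\Big(\min\Big\{T,\sqrt{(K+d+Kd/S)\,T}\Big\}\Big).$$

*Proof.* The first claim combines Theorems 3 and 4. With a fixed delay, any $d+1$ consecutive rounds are blind, so $\Lambda(\kappa)\ge\frac12\min\{T,\sqrt{\kappa(d+1)T}\}$. The matching upper bound follows from (3) below with $U=\emptyset$. ∎

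For $T\ge Kd$, the additive rate $\sqrt{(K+d)T}$ is therefore achievable if and only if $S$ is at least of order $\min\{K,d\}$, up to logarithmic factors.

### 4.2 Comparison with the skipping bounds

For every set $U$ of rounds,

$$\Lambda(\kappa)\le4|U|+4\sqrt{\kappa(D_{\bar U}+T)}.\tag{3}$$

To see this, take $N$ disjoint blind sets of size $\sigma$. If $|U|\ge N\sigma/4$, the first term suffices. Otherwise at least $N/2$ of the sets have at least $\sigma/2$ rounds outside $U$. A blind set of size $q$ has total delay at least $q(q-1)/2$. Hence $N\sigma^2/8\le2D_{\bar U}+T$, and the second term suffices.

Up to logarithmic factors, Theorem 3 thus implies (1) with $\kappa$ in place of $\ln K$. It can be polynomially better than this relaxation.

**Example 6.** Let $K=2$ and $T=q^3$. Set $d_t=q^2$ when $q$ divides $t$, and $d_t=0$ otherwise. There are $q^2$ delayed rounds. Either half of them are skipped or the remaining delay is of order $q^4$, so (1) is of order $T^{2/3}$. A blind set has at most $q+1$ delayed rounds and at most one other round. Hence $N\sigma^2\le6T$ for every family in (2), and Theorem 3 gives $\widetilde O(\sqrt T)$.

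## 5 Analysis of Algorithm 1

This section reduces Theorem 1 to five lemmas, which are proved in Appendix A. We assume the hypotheses of the theorem and $\varepsilon\le1/L$. We use freely that $L$ is large. In particular, $J\le L/60$ and $3J\varepsilon\le1$.

### 5.1 Additional notation

Let $Q=KHL^5/m$, so that $LQ\le KH$. Define the regret of stage $j$ to arm $a$ over its worst interval ending at round $t$, with an allowance of $3j\varepsilon$ per round:

$$r_a^j(t)=\max_{0\le t_0\le t}\ \sum_{t'=t_0+1}^t\big(\ell_{t'}(Y_{t'}^j)-\ell_{t'}(a)-3j\varepsilon\big).$$

Let $\mathcal I_j$ be the event that, for all $t\le n$,

$$\sum_ar_a^j(t)\le21KHw_j\qquad\text{and}\qquad\max_ar_a^j(t)\le(Q+5H)w_j .$$

The event $\mathcal I_0$ always holds because $w_0\ge n$.

Now fix a stage $j$ and write $w=w_j$. A sum over $t\in(x,y]$ runs over the rounds of those frames. Define

$$F_a(x,y)=\frac1w\sum_{t\in(x,y]}\big(\ell_t(Y_t^{j-1})-\ell_t(a)\big),$$

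$$X_{k,a}(y)=\sum_{t\in(0,y]}\Big(\mathbb 1[R_t=(j,0)]\,\ell_t(Y_t^{j-1})-\mathbb 1[R_t=(j,k)]\,\ell_t(a)\Big)+\sum_{v=1}^y\zeta_v^k .$$

The increments of $X_{k,a}$ are those that the score of slot $k$ would have if it held arm $a$, with no delay or rounding. For boundaries $s\le u$, put

$$M_a^\pm(s,u)=\max_{s\le v\le u}\big\{F_a(v,u)-(3j-2\mp1)\varepsilon(u-v)\big\},$$

$$g(s,u)=\min\Big\{g\ge0:\ \sum_a\big(M_a^-(s,u)-g\big)_+\le Q\Big\}.$$

These quantities are nonnegative and non-increasing in $s$, and $M_a^-\le M_a^+$. Since $w_{j-1}=2w$, the event $\mathcal I_{j-1}$ implies

$$\sum_aM_a^+(0,u)\le42KH.\tag{4}$$

Finally, let $\mathcal E$ be the event that the following hold for all stages, roles, slots, arms and boundaries $x<y$.

- **(E1)** Each frame has at most $L$ rounds with role $(j,k)$, and at most $L\sqrt{y-x}$ rounds with that role cross $(x,y]$.
- **(E2)** $\big|Z_k(x,y)-\frac1w\sum_{t\in(x,y]}\ell_t(P_t^{j,k})\big|\le L^2\sqrt{y-x}$.
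- **(E3)** $\big|X_{k,a}(y)-X_{k,a}(x)-F_a(x,y)+(3j-2)\varepsilon(y-x)\big|\le L^3\sqrt{y-x}$.

### 5.2 Analysis of one stage

**Lemma 7.** $\Pr(\mathcal E^c)\le e^{-0.9L}$.

The first main step shows that, despite the delays, a stage competes with each of its slots on every interval.

**Lemma 8.** *With probability at least $1-e^{-L/3}$, for all boundaries $x\le y$ and all $0\le k\le m$,*

$$\frac1w\sum_{t\in(x,y]}\big(\ell_t(Y_t^j)-\ell_t(P_t^{j,k})\big)\le\varepsilon(y-x)+H.$$

The second shows that the slots find good arms. Up to logarithmic factors, the chance that a slot holds an arm is governed by that arm's advantage over the previous stage. Inequality (4) therefore keeps the slots available, while any substantial total advantage is detected.

**Lemma 9.** *Outside an event of probability $e^{-L/3}$, the event $\mathcal I_{j-1}$ implies the following. Whenever $g(s,u)>2H$, there are an arm $a$ and a boundary $v\in[s,u]$ such that some slot holds $a$ throughout $(v,u]$ and*

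$$F_a(v,u)>g(s,u)-2H.$$

Together these steps halve the bound on the sum of regrets.

**Lemma 10.** *The event $\mathcal I_{j-1}$ and the conclusions of Lemmas 8 and 9 imply $\mathcal I_j$.*

The last lemma bounds the cost of testing arms.

**Lemma 11.** *For every slot $k\in[m]$,*

$$\frac1w\,\mathbb E\sum_{t=1}^n\big(\ell_t(P_t^{j,k})-\ell_t(Y_t^{j-1})\big)\le\frac{\varepsilon n}{w}+2 .$$

### 5.3 Proof of Theorem 1

By Lemmas 8–10, all the events $\mathcal I_j$ hold except with probability $2Je^{-L/3}\le1/n$. The expected regret of the sequence $Y^j$ is therefore at most $3J\varepsilon n+(Q+5H)w_j+1$.

The role $R_t$ is independent of the arms proposed in round $t$. By Lemma 11, replacing every slot's proposal by $Y_t^{j-1}$ lowers the expected loss by at most $\varepsilon n+2Jm$. After this replacement, the regret is a convex combination of the regrets of $Y^0,\dots,Y^J$. For $j<J$ the weight of $Y^j$ is at most $1/w_j+(m+1)/w_{j+1}\le8m/w_j$. The weight of $Y^J$ is at most $1=8m/w_J$. Thus the regret is at most

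$$(3J+1)\varepsilon n+8m(J+1)(Q+5H)+2Jm+1 .$$

We have $m(Q+5H)\le L^{21}(K+m)/\varepsilon$ and $\varepsilon n=(K+m)/\varepsilon=\sqrt{(K+m)n}\ge m$. The theorem follows. ∎

## 6 Discussion

We have characterized the regret of delayed nonstochastic bandits as a function of both the delay sequence and the memory budget. Above a polylogarithmic threshold, limited memory leaves the exploration term $\sqrt{KT}$ unchanged up to logarithms. It multiplies the delay term by as much as $\sqrt{K/S}$.

Several questions remain. Our logarithmic factors and constants are large, and we have not optimized them. The list of role sequences in Theorem 3 comes from a probabilistic argument, and an explicit generator would be preferable. The lower bound uses the fact that a report does not name the arm that was played. If it did, outstanding actions might serve as extra storage, and the rate for fixed delays could change. Finally, the upper bound relies on the adversary being oblivious.

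## A Proofs of the lemmas for Theorem 1

### A.1 Proof of Lemma 7

The counts in (E1) are binomial. Their means are at most $\mu=1$ and, by regularity, at most $\mu=\sqrt{y-x}$, respectively. Each exceeds $L\mu$ with probability at most $(e/L)^{L\mu}\le e^{-L}$.

The sampling errors in (E2) and (E3) are martingales in the order of play. Their increments are bounded by 2 and their total conditional variance is at most $V=2(y-x)$. Freedman's (1975) inequality bounds the probability of a deviation $z$ by $2\exp(-z^2/(2V+4z/3))$. For $z=L^2\sqrt{y-x}$ this is at most $e^{-L}$. The Gaussian error in (E3) has variance $L^4(y-x)$, so it exceeds $\frac12L^3\sqrt{y-x}$ in absolute value with probability at most $e^{-L}$. A union bound over $O(JmKn^2)$ conditions completes the proof. ∎

### A.2 Proof of Lemma 8

Write $\rho_k=Z_{m+1}-Z_k$ and $\hat\rho_k=\hat Z_{m+1}-\hat Z_k$. For a dyadic $I=(x,y]$ that starts during the game and $0\le k\le m$, define the *wealth*

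$$W_{I,k}(v)=\exp\Big(\eta_I\rho_k(x,v)-\frac{v-x}{8|I|}\Big),\qquad x\le v\le y.$$

Extend it as a constant before $x$ and after $y$. Define $\hat W_{I,k}$ in the same way from $\hat\rho_k$. The number $N_0$ of pairs $(I,k)$ is at most $8mn$. The process

$$\Phi_u=2N_0+\sum_{v=1}^u\ \sum_{I\ni v}\sum_k\eta_I\hat W_{I,k}(v-1)\,\rho_k(v-1,v)$$

is a martingale. Indeed, its increment is a predictable multiple of $\sum_kp^j(k)\rho_k(v-1,v)$, which has conditional mean zero because $Y_t^j$ is drawn using $p^j$.

**Claim.** *If (E1) holds through boundary $u$ and all wealths are at most $e^{L/2}$ before $u$, then $\Phi_u\ge\sum_{I,k}W_{I,k}(u)$.*

By (E1), one frame increases a log-wealth by at most $\eta_IL\le1$. So every dyadic $V$ ending by $u$ satisfies $\eta_V\rho_k(V)\le L$. Any interval is a union of dyadic intervals with at most two of each length. Hence

$$\rho_k(v,v')\le7L^7\sqrt{v'-v}\qquad(v\le v'\le u).\tag{5}$$

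Fix a pair $(I,k)$ with $I=(x,y]$ and $x<u$, and drop the subscripts. Let $u'=\min\{u,y\}$ and $\phi=\hat W/W$, and keep both $W$ and $\phi$ constant after $u'$. Put

$$W^*=\max_vW(v)\ge1,\qquad \bar W=\frac1{|I|}\sum_{v=x}^{u'-1}W(v).$$

Between boundaries $v$ and $v'$, the unreported part of $\rho_k$ changes only through rounds that cross $(v,v']$. By (E1) it changes by at most $2L\sqrt{v'-v}$. Therefore $\phi(x)=1$ and $\frac12\le\phi\le2$. Using also (5), for $v\le v'$ we get

$$|\phi(v')-\phi(v)|\le4L^{-5}\sqrt{\frac{v'-v}{|I|}},\qquad \ln\frac{W(v')}{W(v)}\le7L\sqrt{\frac{v'-v}{|I|}}.\tag{6}$$

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives, for $x\le v<u'$,

$$W(v+1)-W(v)\le W(v)\Big(\eta_I\rho_k(v,v+1)-\frac1{16|I|}\Big).$$

Multiply by $\phi(v)$ and sum. The contribution of $(I,k)$ to $\Phi_u-2N_0$ is at least

$$\sum_{v=x}^{y-1}\phi(v)\big(W(v+1)-W(v)\big)+\frac{\bar W}{32}.\tag{7}$$

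Repeated bisection of $I$ shows that the sum in (7) equals

$$W(u')-1+\sum_{(x',y']}\big(\phi(z)-\phi(x')\big)\big(W(y')-W(z)\big).\tag{8}$$

Here $(x',y']$ ranges over dyadic subintervals of $I$ of length at least two, and $z$ is the midpoint of $(x',y']$.

Consider the subintervals of length $2\lambda$. By (6), $W$ increases by at most $7L\sqrt{\lambda/|I|}\,W^*$ across each of the $|I|/\lambda$ blocks of length $\lambda$. Since $W$ starts at 1 and stays positive, its decreases across these blocks total at most 1 plus its increases. The absolute increments therefore sum to at most $15L\sqrt{|I|/\lambda}\,W^*$. By (6) again, these subintervals contribute at most $60L^{-4}W^*$ to (8) in absolute value. There are at most $L/60$ lengths, so the last sum in (8) is at most $L^{-3}W^*$ in absolute value.

Next let $v^*$ be the first maximizer of $W$ on $[x,u']$, and let $\lambda=\lceil|I|/(49L^2)\rceil$. The one-frame bound and (6) give $W(v)\ge e^{-2}W^*$ whenever $\max\{x,v^*-\lambda\}\le v\le v^*$. Either this range includes $x$, or it supplies $\lambda$ terms of $\bar W$. In both cases $W^*\le e^2(1+49L^2\bar W)$, so $L^{-3}W^*\le1+\bar W/32$.

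Thus (7) is at least $W(u')-2$. A pair with $x\ge u$ contributes zero and has wealth 1, so it satisfies the same bound. Summing over pairs proves the claim.

Let $\tau$ be the first boundary at which (E1) fails for this stage or some wealth exceeds $e^{L/2}$. If there is none, let $\tau$ be the last boundary. If (E1) holds through $\tau$, the claim gives $\Phi_\tau\ge0$, and $\Phi_\tau\ge e^{L/2}$ if some wealth exceeds that level. If (E1) first fails at $\tau$, then $\Phi_{\tau-1}\ge0$ and the last increment is at least $-2N_0we^{L/2}$. Since $\mathbb E\Phi_\tau=2N_0$,

$$\Pr\big(\mathcal E\text{ holds and some wealth exceeds }e^{L/2}\big)\le2N_0e^{-L/2}+2N_0w\Pr(\mathcal E^c).$$

As $N_0,w\le8mn$, both $\mathcal E$ and (5) hold throughout with probability at least $1-e^{-L/3}$. By (E2), the quantity in the lemma is then at most $L^8\sqrt{y-x}\le\varepsilon(y-x)+H$. ∎

### A.3 Proof of Lemma 9

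Fix a slot $k\in[m]$. Let $\mathcal G_k$ be the σ-field generated by:

- the sets of rounds assigned to each role that precedes $(j,k)$ lexicographically;
- all other random choices of stages $1,\dots,j-1$;
- the refill choices and Gaussians of slots $1,\dots,k-1$ in stage $j$.

It determines the whole sequence $Y^{j-1}$, and hence $\mathcal I_{j-1}$, $M^\pm$ and $g$. It also determines the histories of the earlier slots. Given $\mathcal G_k$, the roles of different rounds remain independent.

Put $\delta=e^{-L/4}$ and $\Gamma_k=\{\Pr(\mathcal E^c\mid\mathcal G_k)\le\delta\}$. Markov's inequality gives $\Pr(\Gamma_k^c)\le e^{-0.65L}$. In Steps 1–3 we condition on $\mathcal G_k$ and assume $\Gamma_k\cap\mathcal I_{j-1}$.

**Step 1: survival probabilities.** Fix an arm $a$ and boundaries $b<u$, and write $X=X_{k,a}$. Let $\pi_a(b,u)$ be the probability that $a$, if placed in the slot at $b$, would survive the tests at $b+1,\dots,u$. Define

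$$\hat M(b)=\max_{b\le v\le u}\big(X(u)-X(v)\big),\qquad \lambda_a(b,u)=\mathbb E\big[(\hat M(b)-\hat M(b+1))\mathbb 1_{\mathcal E}\big].$$

Note that $\hat M(b)-\hat M(b+1)=\big(\min_{b<v\le u}X(v)-X(b)\big)_+$.

For $c\in\{0,3\}$, let $\mathcal A_c$ be the event that $X(v)-X(b)>cL\sqrt{v-b}$ for all $b<v\le u$. On $\mathcal E$, each increment of $X$ is at most $2L^3$ in absolute value, and no Gaussian is clipped. Missing reports change the score at $v$ by at most $L\sqrt{v-b}$, and rounding lowers it by at most 1. So on $\mathcal E$, the event $\mathcal A_3$ implies survival, and survival implies $\mathcal A_0$. Hence

$$\Pr(\mathcal A_3)-\delta\le\pi_a(b,u)\le\Pr(\mathcal A_0)+\delta,\qquad \Pr(\mathcal A_3)-\delta\le\lambda_a(b,u)\le2L^3\Pr(\mathcal A_0).$$

Now condition also on all the roles, and add $3L/\sqrt{v-b}$ to $\zeta_v^k$ for each $b<v\le u$. This maps $\mathcal A_0$ into $\mathcal A_3$. The squared norm of the shift is at most $9L^2(1+\ln n)\le L^3/8$. Under the shifted law, the log-likelihood ratio against the original law is $\mathcal N(\mu^2/2,\mu^2)$ with $\mu^2\le1/(8L)$. It exceeds 1 with probability at most $e^{-L}$. Thus $\Pr(\mathcal A_0)\le3\Pr(\mathcal A_3)+\delta$, and

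$$\frac{\lambda_a(b,u)}{6L^3}-2\delta\le\pi_a(b,u)\le3\lambda_a(b,u)+5\delta.\tag{9}$$

Also, $L^3\sqrt{y-x}\le\varepsilon(y-x)+H$. So on $\mathcal E$, for all $b\le u$,

$$M_a^-(b,u)-H\le\hat M(b)\le M_a^+(b,u)+H.\tag{10}$$

**Step 2: the slot is often empty.** Let $e_b$ be the probability that the slot is empty just before the refill at $b$. This event depends on the slot's randomness up to $b$. The survival of a new arm depends on later frames only. So the probability that $a$ is placed at $b$ and survives through $u$ is exactly

$$\frac{e_b\,\pi_a(b,u)}{300KH}.\tag{11}$$

For fixed $u$, these events are disjoint over $(a,b)$. The sum of $\lambda_a(b,u)$ over $b<u$ telescopes, and by (10) it is at most $M_a^+(0,u)+H$. Using (4) and (9), for every $u$,

$$1-e_u\le\frac{3\cdot43KH+5Kn\delta}{300KH}\le\frac12 .$$

**Step 3: one slot succeeds with probability at least $L/m$.** Fix $s\le u$ with $h=g(s,u)-2H>0$. Let $b_a$ be the first $b\in[s,u]$ with $M_a^+(b,u)\le h$. Say that the slot *succeeds* if some arm $a$ is placed at a boundary $s\le b<b_a$ and survives through $u$. In that case $M_a^+(b,u)>h$, so some $v\in[b,u]$ has $F_a(v,u)>h$, as the lemma requires.

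By telescoping, (10), and $\Pr(\mathcal E)\ge\frac12$,

$$\sum_a\sum_{b=s}^{b_a-1}\lambda_a(b,u)\ge\frac12\sum_a\big(M_a^-(s,u)-h-2H\big)_+=\frac Q2 .$$

The equality holds because $g(s,u)>0$. By (9), (11) and Step 2, the probability of success is at least

$$\frac1{600KH}\Big(\frac Q{12L^3}-2Kn\delta\Big)=\frac{L^2}{7200\,m}-\frac{n\delta}{300H}\ge\frac Lm .$$

**Step 4: some slot succeeds.** Apply Step 3 successively for $k=1,\dots,m$. For fixed $(s,u)$, consider the event that $\mathcal I_{j-1}$ and all the $\Gamma_k$ hold, that $g(s,u)>2H$, and that no slot succeeds. Its probability is at most $(1-L/m)^m\le e^{-L}$. The total exceptional probability is at most $me^{-0.65L}+(n+1)^2e^{-L}\le e^{-L/3}$. ∎

### A.4 Proof of Lemma 10

Fix a round $t$, and let $u$ be the last boundary at or before $t$. We omit $u$ from $M^\pm$ and $g$.

If $g(s)>2H$, take $v$ from Lemma 9. Apply Lemma 8 with $k=0$ on $(s,v]$ and with the successful slot on $(v,u]$. If $g(s)\le2H$, apply Lemma 8 with $k=0$ on $(s,u]$. In both cases,

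$$\frac1w\sum_{t'\in(s,u]}\big(\ell_{t'}(Y_{t'}^j)-\ell_{t'}(Y_{t'}^{j-1})\big)\le-g(s)+\varepsilon(u-s)+4H.$$

Removing incomplete frames from the ends of an interval discards at most $2w\le Hw$ rounds. Hence

$$r_a^j(t)/w\le\max_{s\le u}\big(M_a^-(s)-g(s)\big)+5H.\tag{12}$$

By the definition of $g$, the right side is at most $Q+5H$.

To bound the sum over arms, group the boundaries $s\le u$ into classes. One class has $g(s)<H$, and the others have $H(4/3)^p\le g(s)<H(4/3)^{p+1}$ for $p=0,1,\dots$. Since $g\le n$, there are at most $L$ nonempty classes.

If $s_0$ is the first boundary in the class of $s$, then $M_a^-(s)\le M_a^-(s_0)$ and $g(s_0)\le\frac43g(s)+H$. If also $M_a^-(s)>g(s)$, then $g(s)\le M_a^+(0)$. Therefore

$$\max_s\big(M_a^-(s)-g(s)\big)\le\sum_{s_0}\big(M_a^-(s_0)-g(s_0)\big)_++\tfrac13M_a^+(0)+H,$$

where $s_0$ ranges over the first boundaries of the classes. Sum over $a$ and use (4) and (12):

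$$\sum_ar_a^j(t)/w\le LQ+14KH+6KH\le21KH.\qquad∎$$

### A.5 Proof of Lemma 11

For each completed frame in which the slot is occupied, take the increment of $X_{k,a}$ for the arm $a$ that it holds. Let $\Sigma$ be the sum of these increments. The arm is fixed before the frame begins, and the Gaussians have negative mean. So the left side of the lemma is at most $-\mathbb E\Sigma+1$, where the 1 covers an incomplete final frame.

Consider one stay of an arm in the slot, on the event $\mathcal E$. The increments before its last completed frame have nonnegative sum, because survival implies $\mathcal A_0$. The last increment is at least $-2L^3$. The expected number of stays with a completed frame is at most $n/(300Hw)$.

On $\mathcal E^c$ we use $|\Sigma|\le n+\sum_v|\zeta_v^k|$. By Cauchy–Schwarz and Lemma 7, this event contributes at most 1. Thus

$$-\mathbb E\Sigma\le\frac{2L^3n}{300Hw}+1\le\frac{\varepsilon n}{w}+1.\qquad∎$$

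## B Additional proofs

### B.1 Proof of Lemma 2

Rounds that are open at the same time form a blind set of size at most $\beta$. This applies to each $O_W$, each $I_W$, and each set skipped in step 3.

**Length and skipped rounds.** An epoch has at most $2T$ events, and each event ends at most one window of each size. So one event increases $E$ by at most $L\beta^2$, and $E\le2L\bar\kappa\beta^2$ throughout the epoch. At most $2T$ windows of size at least two are completed. The simulated instance therefore has at most $4T+LE/m\le n$ rounds. At most $E/\beta+\beta\le3L\bar\kappa\beta$ real rounds are skipped.

**Regularity.** Let $V$ be an interval of simulated rounds. The events whose step-2 rounds lie in $V$ form a disjoint union of at most $L$ completed windows. Every round that crosses $V$ belongs to $O_W$ or $I_W$ for one of them.

Each of these windows accounts for at least $Lx_W^2/m$ rounds of $V$, and different windows account for different rounds. For a window of size at least two, use the blank rounds inserted before its last event. For a single event, use its own round, noting that $x_W\le1$ and $L\le m$. By Cauchy–Schwarz,

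$$\Big(\sum_Wx_W\Big)^2\le L\sum_Wx_W^2\le m|V|.$$

**Completed epochs.** For each window size, the sets $O_W$ are disjoint, and so are the sets $I_W$. The sets skipped in step 3 are also disjoint. This gives at most $L/2$ families of disjoint blind sets, and $E$ is at most twice the sum of all their squared sizes.

If $E\ge\bar\kappa\beta^2$, one family therefore has $\sum|B|^2\ge\kappa'\beta^2$, where $\kappa'=\bar\kappa/L$. Divide its sets into at most $L/4$ dyadic size classes. For some $\sigma\le\beta$ we find $N$ sets of size at least $\sigma$ with $N\sigma^2\ge\bar\kappa\beta^2/L^2$. Then both $N\sigma$ and $\sigma\sqrt{\bar\kappa N}$ are at least $\bar\kappa\beta/L^2$. Since subsets of blind sets are blind, $\Lambda(\bar\kappa)\ge\bar\kappa\beta/L^2$. ∎

### B.2 Proof of Theorem 4

Auer et al. (2002) show that every $K$-armed bandit algorithm has worst-case expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$. An undelayed learner can simulate a delayed one, so this bound applies here. It remains to obtain the second term.

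**Separating the blind sets.** Take $N$ disjoint blind sets of size $\sigma$ that attain $\Lambda(\kappa)$. Give round $t$ the *class* $p$ with $2^p\le d_t+1<2^{p+1}$, the *cell* $i=\lfloor t/2^p\rfloor$, and the *type* $(p,\,i\bmod3)$. There are $P=O(\ln T)$ types.

Rounds with the same class and cell form a blind set. They are all reported before cell $i+3$ of that class begins. Consequently, a blind set meets at most one cell of each type.

Keep only the rounds of the most frequent type among our $N\sigma$ rounds, and group them by cell. This gives blind groups $G_1,\dots,G_{N'}$ with $N'\le N$ and total size at least $N\sigma/P$. Each group is fully reported before the next begins.

**The losses.** Let $\Delta=\frac18\min\{1,\sqrt{\kappa/N}\}$. All rounds of $G_q$ have the same loss vector $z_q\in\{0,1\}^K$, and all other rounds have loss zero. Under $\mathbb P_0$, the entries of all the $z_q$ are independent fair bits. Under $\mathbb P_a$, the entries for arm $a$ have mean $\frac12-\Delta$ instead.

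Let $M_q$ be the learner's memory just before the first round of $G_q$. Reports from outside the groups are deterministic. So $M_{q+1}$ is generated from $(M_q,z_q)$ by a kernel that does not depend on the hypothesis, and the law of $M_1$ does not depend on it either. Since $G_q$ is blind, its actions depend only on $M_q$ and fresh randomness.

**The information in the memory.** Put $\chi_a=1-2z_q(a)$ and $\mu_a=\mathbb E_0[\chi_a\mid M_q,M_{q+1}]$. The likelihood ratio of $M_{q+1}$ given $M_q$, under $\mathbb P_a$ relative to $\mathbb P_0$, is $1+2\Delta\mu_a$. We have $\mathbb E_0\mu_a=0$ and $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$. So this step adds at most $4\Delta^2\mathbb E_0\mu_a^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ for the sequence of memories.

Under $\mathbb P_0$, the $\chi_a$ are independent of each other and of $M_q$. By Pinsker's inequality and this independence,

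$$\sum_a\mathbb E_0\mu_a^2\le2\sum_aI(\chi_a;M_{q+1}\mid M_q)\le2I(z_q;M_{q+1}\mid M_q)\le2S.$$

The sum is also at most $K$, so it is at most $2K/\kappa$. By the chain rule, the divergence averaged over $a$ is at most $8\Delta^2N/\kappa\le\frac18$. The average total variation distance is therefore at most $\frac14$. For every round $t$ in a group,

$$\frac1K\sum_a\mathbb P_a(A_t=a)\le\frac1K+\frac14\le\frac34 .$$

For $t\in G_q$, the action $A_t$ is independent of $z_q$. Its expected regret to arm $a$ under $\mathbb P_a$ is thus $\Delta\,\mathbb P_a(A_t\ne a)$. Averaging over $a$ and summing over rounds gives regret at least

$$\frac\Delta4\cdot\frac{N\sigma}{P}=\frac{\Lambda(\kappa)}{32P}.$$

Some deterministic loss sequence attains at least this average. Taking the larger of the two lower bounds proves the theorem. ∎
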